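# A Short Convergence Proof for an Eigenpair Iteration with Asymptotic Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhou proposed a predictor–corrector iteration that computes a cluster of eigenpairs without orthogonalization, and proved its energy decrease and local convergence. We give a short, self-contained proof of their theorem. The energy lost in the two stages of a step controls the energy error that remains, so convergence follows from one scalar recursion. The argument needs no subsequences, no uniqueness statement for critical points, and no separate analysis of the orthogonality error. It covers all initial data and time steps of the original theorem, and it also gives an explicit region of attraction and an explicit rate.

**Key words.** eigenvalue problem, predictor–corrector scheme, energy dissipation, convergence

## 1. Introduction

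Electronic structure and vibration calculations require orthonormal bases of invariant subspaces. When the subspace is large, repeated orthogonalization is expensive, and iterations that produce orthogonality by themselves become attractive.

Several such iterations come from gradient flows. Dai et al. [3] analyzed a midpoint scheme that conserves the Gram matrix. Wang and Zhou studied a flow along which the Gram matrix tends to the identity [8], and discretized it by following the midpoint step with an implicit corrector [9]. Their main result [9, Theorem 4.5] gives energy decrease and local convergence to the target eigenspace. Its proof rests on eight preliminary results. It traps the iterates in a ball, shows separately that the orthogonality error vanishes, and ends with two compactness arguments that use local uniqueness of the critical point and of the minimizer. We know of no other proof.

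Chu et al. [2] and Wang and Zhou [10] obtained exponential convergence for different schemes, built on the inverse operator. In optimization, a standard route to such rates, going back to Polyak [5], is to bound the objective error by the decrease in one step. Under orthogonality constraints this route and its variants have been used for feasible methods [1, 4] and for an infeasible one [6]. We apply it to the scheme of [9]. The starting observation is that the energy calculation in [9] already produces two dissipation terms, one of which is then weakened and the other discarded. Kept intact, they control the whole error.

This note provides the following.

- We prove [9, Theorem 4.5], including solvability of the scheme, from three elementary lemmas. No result of the papers above is assumed.
- We replace the several time-step restrictions of [9] by the single condition $\tau_n|\lambda_1|<1$, and its initial set by a larger, explicit energy sublevel set.
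- We bound the error at every iteration. The bound decays geometrically when the time steps are bounded away from zero.

Section 2 fixes the notation. Section 3 recalls the scheme and shows that it is well defined. Section 4 proves convergence, and Section 5 comments on the scope of the result. Two auxiliary estimates are proved in Appendix A.

## 2. Problem setting

Let $H$ be a self-adjoint operator on a real inner product space of dimension $N_g$, such as a discretized Schrödinger operator. Its eigenvalues satisfy
$$\lambda_1\le\dots\le\lambda_N<\lambda_{N+1}\le\dots\le\lambda_{N_g}.$$
We take a corresponding orthonormal eigenbasis $v_1,\dots,v_{N_g}$ as the coordinate basis. Then $H$ is diagonal, and a block of $N$ vectors is a matrix $U\in\mathbb R^{N_g\times N}$, whose $i$th **row** we denote by $u_i$. The target is $V_*=(v_1,\dots,v_N)$, up to a right factor in the orthogonal group $\mathcal O^N$. The energy and the extended Grassmannian gradient are
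$$E(U)=\tfrac12\operatorname{tr}(U^\top HU)=\tfrac12\sum_i\lambda_i\|u_i\|^2,\qquad \nabla_GE(U)=HU-UU^\top HU.$$

Fix an initial block $U_0$. Table 1 lists the remaining notation. We often use $\|BC\|\le\|B\|_2\|C\|$ and its transpose.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $(\cdot,\cdot)$, $\lVert\cdot\rVert$, $\lVert\cdot\rVert_2$ | Frobenius inner product, Frobenius norm, spectral norm |
| $\mathcal V_0$ | span of those $v_i$ for which row $i$ of $U_0$ is nonzero |
| $\mathcal V_0^N$ | blocks with all columns in $\mathcal V_0$ |
| $\lambda^0_{\max}$ | largest eigenvalue of $H$ on $\mathcal V_0$ |
| $\mathcal K$ | $\{U\in\mathcal V_0^N:U^\top U\le I_N\}$ |
| $D_U$ | orthogonality error $I_N-U^\top U$ |
| $e(U)$ | energy error $E(U)-E(V_*)$ |
| $d(U)$ | $\operatorname{dist}([U],[V_*])=\min_{Q\in\mathcal O^N}\lVert UQ-V_*\rVert$ |

Since $\|V_*^\top UQ-I_N\|\le\|UQ-V_*\|$, we have
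$$d(U)<1\quad\Longrightarrow\quad V_*^\top U\text{ is invertible}.\tag{2.1}$$
Throughout the paper we assume
$$\lambda^0_{\max}<0,\qquad v_1,\dots,v_N\in\mathcal V_0.\tag{2.2}$$
The first condition is a hypothesis of [9, Theorem 4.5]. That theorem also requires $d(U_0)<1$, which implies the second by (2.1). Set
$$\ell=|\lambda_1|,\qquad \mu=\min\big(\{\lambda_j:j>N,\ v_j\in\mathcal V_0\}\cup\{0\}\big),\qquad \gamma=\mu-\lambda_N.$$
Then $0<\gamma\le|\lambda_N|$. If $U\in\mathcal V_0^N$ and $u_j\ne0$, then $\lambda_j\in[-\ell,0)$, and moreover $\lambda_j\in[\mu,0)$ when $j>N$.

## 3. The iterative method

### 3.1. Iterative scheme

Define the skew-symmetric matrix
$$\mathcal A_U=HUU^\top-UU^\top H,\qquad (\mathcal A_U)_{ij}=(\lambda_i-\lambda_j)(UU^\top)_{ij}.\tag{3.1}$$
One step of the scheme of [9], with time step $\tau$, takes $U$ to a predictor $\hat U$ and then to a corrector $U^+$:
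$$\begin{aligned}\hat U&=U-\tau\mathcal A_WW,\qquad W=\tfrac12(U+\hat U),\\ U^+&=\hat U-\tau HU^+D_{U^+}.\end{aligned}\tag{3.2}$$
For $U=U_n$ and $\tau=\tau_n$ we write $\tilde U_{n+1/2}=W$ and $U_{n+1}=U^+$. As in [9], the time steps are positive with $\sum_n\tau_n=\infty$, and limits refer to the iteration run without a stopping test.

On $\mathcal V_0$ the eigenvalues differ by at most $\ell$. Hence (3.1) gives
$$\|\mathcal A_U-\mathcal A_Z\|\le\ell\,\|UU^\top-ZZ^\top\|\le2\ell\,\|U-Z\|\qquad\forall\,U,Z\in\mathcal K.\tag{3.3}$$

### 3.2. Solvability and invariance

Part (i) of the next lemma defines the iteration on all of $\mathcal K$. Part (ii) serves only to identify it with the local solution branch chosen in [9]. The resolvent form of the predictor comes from [3]. The convexity argument is the analogue of one in [10, Theorem 4.2], and the eigenvector test is from [9, Theorem 3.4].

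**Lemma 3.1.** *Let $U\in\mathcal K$.*

*(i) If $0\le\tau<1/\ell$, then (3.2) has exactly one solution with $\hat U,U^+\in\mathcal V_0^N$. It satisfies $W,\hat U,U^+\in\mathcal K$.*

*(ii) Any family of solutions of (3.2) in $\mathbb R^{N_g\times N}$ that depends continuously on $\tau\in[0,\delta]$, where $\delta<1/\ell$, consists of the solutions in (i).*

*Proof.* (i) The predictor equation is equivalent to
$$W=T(W):=\big(I+\tfrac\tau2\mathcal A_W\big)^{-1}U.$$
For $W\in\mathcal V_0^N$, the matrix $\mathcal A_W$ is skew-symmetric and preserves $\mathcal V_0$. The inverse therefore exists, preserves $\mathcal V_0$, and has spectral norm at most one. Thus $T(\mathcal V_0^N)\subset\mathcal K$. For $W,Z\in\mathcal K$, (3.3) gives
$$\|T(W)-T(Z)\|=\tfrac\tau2\big\|(I+\tfrac\tau2\mathcal A_W)^{-1}(\mathcal A_Z-\mathcal A_W)T(Z)\big\|\le\tau\ell\,\|W-Z\|.$$
So $T$ has exactly one fixed point in $\mathcal V_0^N$, and it lies in $\mathcal K$. Also $\hat U=2W-U\in\mathcal K$, because
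$$\hat U^\top\hat U-U^\top U=-\tau W^\top(\mathcal A_W+\mathcal A_W^\top)W=0.$$

On $\mathcal V_0$ we have $(-H)^{-1}\ge\ell^{-1}I$. The corrector equation in $\mathcal V_0^N$ says that $U^+$ is a critical point of
$$Z\mapsto\tfrac12\big(Z-\hat U,(-H)^{-1}(Z-\hat U)\big)+\tfrac\tau4\|D_Z\|^2.$$
Since $D_Z\le I_N$, the second derivative in a direction $\Delta\in\mathcal V_0^N$ satisfies
$$\big(\Delta,(-H)^{-1}\Delta\big)+\tfrac\tau2\|Z^\top\Delta+\Delta^\top Z\|^2-\tau(\Delta,\Delta D_Z)\ge(\ell^{-1}-\tau)\|\Delta\|^2.$$
The function is strongly convex, so it has exactly one critical point.

Suppose that $(U^+)^\top U^+$ has a unit eigenvector $x$ with eigenvalue $s>1$. Then $\hat Ux=(I-\tau(s-1)H)U^+x$. As $H$ is negative on $\mathcal V_0$, this gives $\|\hat Ux\|\ge\|U^+x\|>1$, contradicting $\hat U\in\mathcal K$. Hence $U^+\in\mathcal K$.

(ii) The set of $\tau$ for which $\hat U,U^+\in\mathcal V_0^N$ is closed and contains $0$. Row by row, (3.2) reads
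$$u_i=w_i\big(I_N+\tfrac\tau2\lambda_iW^\top W-\tfrac\tau2W^\top HW\big),\qquad \hat u_i=u_i^+\big(I_N+\tau\lambda_iD_{U^+}\big).$$
At a point of this set we have $W,U^+\in\mathcal K$ by (i). Both matrices in parentheses are then at least $(1-\tau\ell)I_N$ for every $i$, so they remain invertible for nearby $\tau$. For such $\tau$, $u_i=0$ forces $w_i=\hat u_i=u_i^+=0$. The set is therefore also open, and equals $[0,\delta]$. ∎

## 4. Convergence

The proof compares the energy error with the two quantities
$$\phi(U)=N-\|V_*^\top U\|^2,\qquad \mathcal R(U)=\tfrac12\|\mathcal A_U\|^2+\|HUD_U^{1/2}\|^2,\qquad U\in\mathcal K.$$
The first measures the mass missing from the target eigenspace, whether through a wrong direction or through a lack of orthonormality. The second is a squared residual with one term for each stage of the scheme. We need two estimates, both proved in Appendix A.

The first says that the energy lost in a step controls the residual at the new iterate.

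**Lemma 4.1.** *For $U\in\mathcal K$ and $0\le\tau<1/\ell$, the solution in Lemma 3.1(i) satisfies*
$$E(U)-E(U^+)\ge\frac\tau2\Big(\|\mathcal A_W\|^2+\|HU^+D_{U^+}^{1/2}\|^2\Big)\ge\frac\tau{10}\,\mathcal R(U^+).$$

The second says that the residual controls the error. It does not involve the scheme.

**Lemma 4.2.** *For $U\in\mathcal K$ and $\phi=\phi(U)$,*
$$d(U)^2\le2\phi,\qquad \gamma\phi\le2e(U)\le\ell\phi,\qquad \mathcal R(U)\ge\gamma^2\phi(1-\phi).$$

Combining them gives convergence with a rate.

**Theorem 4.3.** *Assume (2.2). Let $U_0\in\mathcal K$ satisfy $\theta:=2e(U_0)/\gamma<1$, and let $0<\tau_n<1/\ell$ with $\sum_n\tau_n=\infty$. Put $c=(1-\theta)\gamma^2/(5\ell)$. Then, for all $n\ge0$,*
$$E(U_n)-E(U_{n+1})\ge\frac{\tau_n}2\big\|\mathcal A_{\tilde U_{n+1/2}}\tilde U_{n+1/2}\big\|^2,\tag{4.1}$$
$$\frac\gamma4\,d(U_n)^2\le e(U_n)\le e(U_0)\prod_{k=0}^{n-1}\frac1{1+c\tau_k}.\tag{4.2}$$
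*In particular, $e(U_n)$, $d(U_n)$, $\|\nabla_GE(U_n)\|$ and $\|I_N-U_n^\top U_n\|$ tend to zero.*

*Proof.* By Lemma 3.1(i), all iterates and midpoints lie in $\mathcal K$. Since $\|\mathcal A_WW\|\le\|\mathcal A_W\|$ for $W\in\mathcal K$, Lemma 4.1 gives (4.1). The energy is thus nonincreasing, and Lemma 4.2 gives $\phi(U_n)\le2e(U_n)/\gamma\le\theta$ for all $n$. The two lemmas now yield
$$e(U_n)-e(U_{n+1})\ge\frac{\tau_n}{10}\mathcal R(U_{n+1})\ge\frac{\tau_n}{10}\gamma^2(1-\theta)\,\phi(U_{n+1})\ge c\tau_n\,e(U_{n+1}).$$
This proves the right inequality in (4.2), and the left one follows from Lemma 4.2.

The product tends to zero because $\sum_n\tau_n=\infty$. Finally, $\|\nabla_GE(U)\|$ and $\|D_U\|$ are continuous, are invariant under $U\mapsto UQ$ for $Q\in\mathcal O^N$, and vanish at $V_*$. So they tend to zero with $d(U)$. ∎

It remains to check that this covers the hypotheses of [9]. For $0<\eta_2<\eta_1<1$, let $\Sigma$ be the closure of $\{U:\eta_2<d(U)\le\eta_1\}$, and define
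$$E_0=\min_{U\in\Sigma\cap\mathcal K}E(U),\qquad \mathcal S=\Big\{U\in\mathcal K:\ d(U)\le\eta_2,\ E(U)\le\tfrac12\big(E(V_*)+E_0\big)\Big\}.$$
These agree with the definitions in [9], since the full column rank required there is automatic by (2.1). In [9] the radii are further restricted, and the step bound $\delta_T$ is the minimum of three constants, one of which is below $1/|\lambda_1|$ by definition. The following statement therefore contains [9, Theorem 4.5].

**Theorem 4.4.** *Let $\lambda^0_{\max}<0$ and $U_0\in\mathcal S$. Let $0<\tau_n\le\delta_T<1/|\lambda_1|$ with $\sum_n\tau_n=\infty$. Then*
$$E(U_n)-E(U_{n+1})\ge\tau_n\Big(\frac12-\frac{\tau_n}2|\lambda_1|\Big)\big\|\mathcal A_{\tilde U_{n+1/2}}\tilde U_{n+1/2}\big\|^2,$$
*and*
$$\|\nabla_GE(U_n)\|\to0,\qquad E(U_n)\to E(V_*),\qquad \operatorname{dist}([U_n],[V_*])\to0.$$

*Proof.* Condition (2.2) holds because $d(U_0)<1$. By Theorem 4.3 it suffices to show that $\theta<1$. If $\mu<0$, let $v\in\mathcal V_0$ be a unit eigenvector with eigenvalue $\mu$. If $\mu=0$, let $v=0$. The curve
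$$Z(t)=(v_1,\dots,v_{N-1},\ v_N\cos t+v\sin t),\qquad 0\le t\le\pi/2,$$
lies in $\mathcal K$ and satisfies $2e(Z(t))=\gamma\sin^2t$. We have $d(Z(0))=0$, while $d(Z(\pi/2))\ge1$ by (2.1). The curve therefore meets $\Sigma$, so $E_0-E(V_*)\le\gamma/2$. Since $U_0\in\mathcal S$, it follows that $e(U_0)\le\gamma/4$, that is, $\theta\le1/2$. ∎

**Remark 4.5.** In [9] a step is written as $\hat U=\hat g(U,\tau)$, $U^+=g(U,\tau)$. Here $\hat g$ and $g$ are continuous local solution maps whose domain contains $\{d\le\eta_1\}\times[0,\delta_T]$. This produces the same sequence as ours. Indeed, if $U_n\in\mathcal S$, the two definitions of the next step agree by Lemma 3.1(ii). Lemma 4.2 gives $E_0>E(V_*)$, so $E(U_n)<E_0$. By Lemma 4.1, the path $\tau\mapsto g(U_n,\tau)$ in $\mathcal K$ has energy at most $E(U_n)$ and cannot meet $\Sigma$. Hence $U_{n+1}\in\mathcal S$, and the agreement continues by induction.

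## 5. Concluding remarks

The convergence theorem of Wang and Zhou reduces to the recursion $(1+c\tau_n)\,e(U_{n+1})\le e(U_n)$. Asymptotic orthogonality is a consequence of this recursion and no longer an input to the proof.

We do not claim that $c$ is sharp. The step bound does not involve the largest eigenvalue of $H$ explicitly, but if $\lambda^0_{\max}<0$ is arranged by shifting the whole spectrum, then $|\lambda_1|$ depends on the mesh. Like the original theorem, our result concerns exact solutions of (3.2) with $U_0^\top U_0\le I_N$. It does not cover the inexact iteration or the unrestricted random initial data in the experiments of [9].

## Appendix A. Proofs of auxiliary results

*Proof of Lemma 4.1.* Write $D=D_{U^+}$, $a=\|\mathcal A_W\|$ and $b=\|HU^+D^{1/2}\|$. Both $a^2$ and $b^2$ already occur in the proof of [9, Lemma 4.2].

The energy is quadratic, and the skew-symmetric part of $HWW^\top$ is $\frac12\mathcal A_W$. Therefore
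$$E(U)-E(\hat U)=(HW,U-\hat U)=\tau(HWW^\top,\mathcal A_W)=\tfrac\tau2a^2.$$
For $v_i\in\mathcal V_0$, the corrector gives $\hat u_i=u_i^+(I_N-\tau|\lambda_i|D)$. The matrix in parentheses lies between $0$ and $I_N$, so it dominates its square. Thus
$$\|\hat u_i\|^2\le\|u_i^+\|^2-\tau|\lambda_i|\,\|u_i^+D^{1/2}\|^2.$$
Multiplying by $\lambda_i/2<0$ and summing gives $E(\hat U)-E(U^+)\ge\frac\tau2b^2$. This proves the first inequality.

For the second, (3.2) gives $U^+-W=-\frac\tau2\mathcal A_WW-\tau HU^+D$, so $\|U^+-W\|\le\tau(a/2+b)$. By (3.3) and $\tau\ell<1$,
$$\|\mathcal A_{U^+}\|\le a+2\tau\ell\,(a/2+b)\le2(a+b).$$
Hence $\mathcal R(U^+)\le2(a+b)^2+b^2\le5(a^2+b^2)$. ∎

*Proof of Lemma 4.2.* Let $X=V_*^\top U$ consist of the first $N$ rows of $U$, and let $Y$ consist of the others. Then
$$C:=I_N-X^\top X=Y^\top Y+D_U\ge0,\qquad \operatorname{tr}C=\phi.$$
In particular, $\|Y\|^2\le\phi$.

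By the polar decomposition there is $Q\in\mathcal O^N$ such that $S=XQ$ is symmetric and $0\le S\le I_N$. Hence
$$d(U)^2\le\|U\|^2+N-2\operatorname{tr}S\le2N-2\operatorname{tr}(S^2)=2\phi.$$

Next, every row of $U$ has norm at most one, and
$$2e(U)=\sum_{i\le N}|\lambda_i|\big(1-\|u_i\|^2\big)-\sum_{j>N}|\lambda_j|\,\|u_j\|^2.$$
The first sum lies between $|\lambda_N|\phi$ and $\ell\phi$, and the second between $0$ and $|\mu|\phi$. Since $|\lambda_N|-|\mu|=\gamma$, we obtain $\gamma\phi\le2e(U)\le\ell\phi$. For orthonormal $U$, the lower bound is the known quadratic growth estimate; see [7, Lemma 4.2] and [1, Proposition 6].

Finally, $\operatorname{tr}(C^2)\le(\operatorname{tr}C)^2$ gives
$$\phi(1-\phi)\le\operatorname{tr}\big((I_N-C)C\big)=\operatorname{tr}\big(X^\top X(Y^\top Y+D_U)\big)=\|XY^\top\|^2+\|XD_U^{1/2}\|^2.$$
The off-diagonal blocks of $UU^\top$ are $XY^\top$ and its transpose, so (3.1) gives $\frac12\|\mathcal A_U\|^2\ge\gamma^2\|XY^\top\|^2$. Since $|\lambda_i|\ge\gamma$ for $i\le N$, we also have $\|HUD_U^{1/2}\|^2\ge\gamma^2\|XD_U^{1/2}\|^2$. Adding these bounds gives $\mathcal R(U)\ge\gamma^2\phi(1-\phi)$. ∎
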